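# An Inertial Extragradient Algorithm For Equilibrium And Fixed Point Problems: A Short Convergence Proof Under A Step Size Condition, And A Counterexample Without It

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bnouhachem (2025) states that a double inertial extragradient algorithm converges strongly to a common solution of a generalized mixed equilibrium problem and a fixed point problem when the operator is monotone and uniformly continuous. We show that this statement is false, already on the real line. The original proof takes the step sizes $r_n$ to be bounded away from zero, which can fail. We give a short, self-contained proof under the original hypotheses and the weaker additional condition $\delta_n=o(r_n^2)$, where $\delta_n$ is the viscosity parameter. This condition is automatic if the operator is also Lipschitz on bounded sets. If one safeguard is added to the algorithm, the same proof gives strong convergence under the original hypotheses alone, still without line search.

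**Key words.** Generalized mixed equilibrium problem; fixed point problem; strong convergence; adaptive step size; counterexample.

**AMS Subject Classification:** 47H09, 47J20, 47J25.

## 1 Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. Given real bifunctions $T,\psi$ and an operator $G:H\to H$, the generalized mixed equilibrium problem asks for $x\in C$ with

$$T(x,y)+\psi(y,x)-\psi(x,x)+\langle Gx,y-x\rangle\ge0,\qquad\forall y\in C.\tag{1.1}$$

We write $GMEP(T,\psi,G)$ for its solution set. The case $\psi=0$, $G=0$ is the equilibrium problem of Blum and Oettli [3], and the case $T=\psi=0$ is a variational inequality. We look for a solution of (1.1) that also lies in the fixed point set $F(M)$ of a nonexpansive mapping $M$.

Farid [9] and Husain and Asad [10] treated problems of this kind for Lipschitz $G$. Bnouhachem [4] combined the subgradient extragradient method [6], the viscosity method [15], two inertial terms and a step size rule of the type used in [12]. Theorem 4.1 of [4] asserts strong convergence for every monotone and uniformly continuous $G$. Its proof has four stages:

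1. Lemma 3.1 of [4], quoted from [5], gives the step sizes a positive limit.
2. An induction bounds the iterates.
3. Weak cluster points are identified, using Opial's property.
4. A lemma of Saejung and Yotkaew [16] gives strong convergence.

**The theorem cannot be proved as printed, because it is false.** Example 5.1 refutes both the theorem and the step size lemma. Keeping the hypotheses of [4], we prove the following instead.

- The iterates are always bounded, and they have the claimed strong limit if $\delta_n/r_n^2\to0$ (Theorem 4.1). This covers every run with $\inf r_n>0$, hence every run to which the argument of [4] applies.
- No condition on $r_n$ is needed if $G$ is also Lipschitz on bounded sets (Corollary 4.1).
- No additional hypothesis is needed if the algorithm discards any step that would push $r_n$ below a prescribed null sequence (Theorem 4.2).

The shortest arguments we know for related anchored iterations either bound the iterates and then apply the lemma of [16], as in Khatibzadeh and Mohebbi [11], or reduce to an earlier convergence theorem, as in Aoyama [2]. Our proof needs no separate boundedness argument, no lemma on real sequences and no limit of the step sizes. One inequality, examined at the indices where an energy fails to drop by $\varepsilon\delta_n/(1-\delta_n)$, gives both boundedness and convergence.

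Several ingredients are borrowed. Looking only at indices of insufficient decrease is the idea of Maingé [13] and of [16]. Including the previous displacement in the energy is customary for inertial methods [1]. Decreases of the step size are treated as summable errors by Chu, Liu and Huang [7, Theorem 3.4]. Discarding a step resembles the null steps of bundle methods. For a self-adaptive method with a uniformly continuous operator and no viscosity term, see Wang, Liu and Yang [18].

## 2 Preliminaries

Let $T,\psi$ be defined on $K\times K$, where $C\subset K\subset H$. In [4] they are declared on $C\times C$ but are also evaluated on a set $Q_n\supset C$; the set $K$ accommodates both readings. Put

$$\Phi(x,y)=T(x,y)+\psi(y,x)-\psi(x,x).$$

**Assumption 2.1**

- (H1) $\Phi(x,x)=0$ and $\Phi(x,y)+\Phi(y,w)+\Phi(w,x)\le0$ for all $x,y,w\in K$.
- (H2) $\Phi(x,\cdot)$ is convex and lower semicontinuous on $C$ for each $x\in C$.
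- (H3) $\limsup_{s\downarrow0}\Phi(x+s(w-x),y)\le\Phi(x,y)$ for all $x,y,w\in C$.

These follow from the hypotheses of [4]. The cyclic inequality in (H1) is the sum of the 2-monotonicity of $T$ and the generalized skew-symmetry of $\psi$. The rest comes from $(A_1)$, $(A_3)$, $(A_4)$ and $(B_1)$ there. Taking $w=x$ in (H1) gives $\Phi(x,y)+\Phi(y,x)\le0$.

For $Q\subset K$ and $r>0$, the notation $w=S_{r,Q}(a)$ means

$$w\in Q,\qquad r\Phi(w,y)+\langle w-a,y-w\rangle\ge0,\quad\forall y\in Q.\tag{2.1}$$

For $Q=C$, Assumption 2.1 gives exactly one such $w$ for each $a\in H$ [3, 8].

The first lemma is the classical argument of Minty [14].

**Lemma 2.1** *Let Assumption 2.1 hold and let $G$ be monotone and continuous. Then $GMEP(T,\psi,G)$ is closed and convex. It contains $x$ whenever $x_n\in C$, $x_n\rightharpoonup x$, $f_n\to0$ and*

$$\Phi(x_n,y)+\langle Gx_n+f_n,y-x_n\rangle\ge0,\qquad\forall y\in C.$$

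**Proof.** Let $E(x,y)=\Phi(x,y)+\langle Gx,y-x\rangle$, so that $E(x,y)+E(y,x)\le0$. A solution $x$ therefore satisfies $E(y,x)\le0$ for all $y\in C$. Conversely, suppose $x\in C$ has this property, and put $y_s=x+s(y-x)$ for $y\in C$ and $0<s<1$. Then

$$0=E(y_s,y_s)\le(1-s)E(y_s,x)+sE(y_s,y)\le sE(y_s,y).$$

Dividing by $s$ and using (H3) gives $E(x,y)\ge0$. The solution set is thus $\bigcap_{y\in C}\{x\in C:E(y,x)\le0\}$, which is closed and convex by (H2). Finally, $E(y,x_n)\le\langle f_n,y-x_n\rangle\to0$, and $E(y,\cdot)$ is weakly lower semicontinuous, so $E(y,x)\le0$. □

**Remark 2.1** If $M:H\to H$ is nonexpansive, then $I-M$ is monotone and continuous. Apply Lemma 2.1 with $C=H$, $\Phi=0$ and $G=I-M$. It shows that $F(M)$ is closed and convex, and that $x_n\rightharpoonup x$ and $x_n-Mx_n\to0$ imply $x\in F(M)$.

If $G$ is uniformly continuous, there is a constant $L$ with

$$\|Gx-Gy\|\le L(1+\|x-y\|),\qquad\forall x,y\in H\tag{2.2}$$

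(cf. [17]). To see this, choose $\eta>0$ such that points at distance at most $\eta$ have images at distance at most $1$. Then cut $[x,y]$ into at most $1+\|x-y\|/\eta$ pieces of length at most $\eta$.

## 3 Main result

Let $M,A,D:H\to H$ be nonexpansive and let $h:H\to H$ be a contraction with constant $k\in[0,1)$. The positive parameter sequences satisfy:

- (a) $\delta_n+\beta_n+\lambda_n=1$ and $\liminf\beta_n\lambda_n>0$;
- (b) $\epsilon_n/\delta_n\to0$ and $\xi_n/\delta_n\to0$;
- (c) $\delta_n\to0$ and $\sum\delta_n=\infty$;
- (d) $\sum\tau_n<\infty$ and $\rho_n\to0$.

The data satisfy:

- (C1) Assumption 2.1 holds.
- (C2) $G:H\to H$ is monotone and uniformly continuous.
- (C3) $\Omega=F(M)\cap GMEP(T,\psi,G)$ is nonempty.

The weak lower semicontinuity of $\|G(\cdot)\|$, also assumed in [4], is not needed. By Section 2, $\Omega$ is closed and convex. The contraction $P_\Omega h$ therefore has a unique fixed point $p$, and

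$$\langle h(p)-p,x-p\rangle\le0,\qquad\forall x\in\Omega.\tag{3.1}$$

**Algorithm 3.1** ([4]).

**Step 0.** Fix $\chi\in(0,1)$, $r_1,\theta,\varpi>0$ and $t_0,t_1\in H$.

**Step 1.** If $t_n=t_{n-1}$, put $\theta_n=\theta$ and $\varpi_n=\varpi$. Otherwise put

$$\theta_n=\min\Big\{\theta,\frac{\epsilon_n}{\|t_n-t_{n-1}\|}\Big\},\qquad\varpi_n=\max\Big\{\varpi,\frac{\xi_n}{\|t_n-t_{n-1}\|}\Big\}.$$

**Step 2.** Put

$$c_n=t_n+\theta_n(At_n-At_{n-1}),\qquad d_n=t_n+\varpi_n(Dt_n-Dt_{n-1}),\qquad z_n=S_{r_n,C}(c_n-r_nGc_n).$$

**Step 3.** Put $u_n=S_{r_n,Q_n}(c_n-r_nGz_n)$, where

$$Q_n=\{y\in K:\ r_n\Phi(z_n,y)+\langle z_n-c_n+r_nGc_n,y-z_n\rangle\ge0\}.$$

**Step 4.** Put $t_{n+1}=\delta_nh(d_n)+\beta_nu_n+\lambda_nMu_n$. With

$$s_n=\|c_n-z_n\|^2+\|u_n-z_n\|^2,\qquad g_n=\langle Gc_n-Gz_n,u_n-z_n\rangle,$$

set

$$r_{n+1}=\begin{cases}\min\Big\{\dfrac{(\chi+\rho_n)s_n}{2g_n},\ r_n+\tau_n\Big\}&\text{if }g_n>0,\\[2mm] r_n+\tau_n&\text{otherwise.}\end{cases}\tag{3.2}$$

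By (2.1), $C\subset Q_n$. If $K=C$, then $Q_n=C$. If $K=H$ and $T=\psi=0$, then $u_n$ is a projection onto a half-space or onto $H$. In other cases we presuppose, as [4] does, that $u_n$ exists. We omit the stopping test $z_n=c_n$ of [4], since the theorem concerns infinite sequences.

**Algorithm 3.2** (safeguarded version). Fix a nonincreasing positive sequence $\{b_n\}$ with $b_1\le r_1$, $b_n\to0$ and $\delta_n/b_n^2\to0$; for instance, $b_n=r_1\sup_{m\ge n}\delta_m^{1/3}$. Run Algorithm 3.1 with one exception. If (3.2) returns a value below $b_n$, *discard* the step: put $r_{n+1}=r_n$, and use $c_n$ in place of $u_n$ in the formula for $t_{n+1}$.

**Remark 3.1** All we use about the inertial terms is

$$\|c_n-t_n\|\le\epsilon_n,\qquad\|d_n-t_n\|\le\varpi\|t_n-t_{n-1}\|+\xi_n.\tag{3.3}$$

The proof in [4] uses $\varpi_n\|t_n-t_{n-1}\|\le\xi_n$, which requires a minimum in the definition of $\varpi_n$ in place of the printed maximum. The bounds (3.3) hold for both choices.

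The next two lemmas concern Algorithm 3.1. Put

$$e_n=2L(r_n+\tau_n-r_{n+1})\ge0.$$

By telescoping, $\sum e_n<\infty$. Also $0<r_n\le r_1+\sum\tau_m$.

**Lemma 3.1** *For every $n$,*

$$\|u_n-p\|^2+(1-\chi-\rho_n-e_n)s_n\le\|c_n-p\|^2+e_n.$$

**Proof.** We have

$$\begin{aligned}
r_n\Phi(u_n,p)+\langle u_n-c_n+r_nGz_n,\,p-u_n\rangle&\ge0,\\
r_n\Phi(z_n,u_n)+\langle z_n-c_n+r_nGc_n,\,u_n-z_n\rangle&\ge0,\\
r_n\Phi(p,z_n)+r_n\langle Gz_n,\,z_n-p\rangle&\ge0.
\end{aligned}$$

The first line is (2.1) for $u_n$, tested at $p\in Q_n$. The second says that $u_n\in Q_n$. The third holds because $p$ solves (1.1) and $G$ is monotone. Adding them and using (H1) gives

$$0\le2\langle u_n-c_n,p-u_n\rangle+2\langle z_n-c_n,u_n-z_n\rangle+2r_ng_n=\|c_n-p\|^2-\|u_n-p\|^2-s_n+2r_ng_n.$$

It remains to show that $2r_ng_n\le(\chi+\rho_n+e_n)s_n+e_n$, and we may assume $g_n>0$. By (2.2),

$$g_n\le L(1+\|c_n-z_n\|)\|u_n-z_n\|\le L(1+s_n).$$

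Hence (3.2) gives

$$2r_ng_n\le2r_{n+1}g_n+2(r_n+\tau_n-r_{n+1})g_n\le(\chi+\rho_n)s_n+e_n(1+s_n).\qquad\square$$

Write $a_n=\|t_n-p\|$ and $\alpha_n=\delta_n/(1-\delta_n)$. Let

$$R_n=\|c_n-z_n\|+\|z_n-u_n\|+\|u_n-t_{n+1}\|+\|t_{n+1}-Mu_n\|.$$

Any two of the five points $c_n,z_n,u_n,t_{n+1},Mu_n$ are within $R_n$ of each other.

**Lemma 3.2** *There is $\kappa>0$ such that the energy $V_n=a_n^2+\kappa R_{n-1}^2+\sum_{m\ge n}e_m$ satisfies, for all large $n$,*

$$V_{n+1}-V_n+\kappa R_n^2\le2\alpha_n\Big(\langle h(p)-p,t_{n+1}-p\rangle-(1-k)a_{n+1}^2\Big)+o(\alpha_n)(1+a_{n+1}^2).\tag{3.4}$$

**Proof.** Step 4 can be written as

$$\beta_n(t_{n+1}-u_n)+\lambda_n(t_{n+1}-Mu_n)=\delta_n(h(d_n)-t_{n+1}).$$

Take the inner product with $2(t_{n+1}-p)/(1-\delta_n)$. Using $2\langle x,y\rangle=\|x\|^2+\|y\|^2-\|x-y\|^2$ and $\|Mu_n-p\|\le\|u_n-p\|$, we get

$$a_{n+1}^2+\beta_n\|t_{n+1}-u_n\|^2+\lambda_n\|t_{n+1}-Mu_n\|^2\le\|u_n-p\|^2+2\alpha_n\langle h(d_n)-t_{n+1},t_{n+1}-p\rangle.$$

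Choose $\kappa>0$ so that $\beta_n$, $\lambda_n$ and $1-\chi-\rho_n-e_n$ eventually exceed $16\kappa$. Since $R_n^2$ is at most four times the sum of the squares of its terms, adding Lemma 3.1 gives

$$a_{n+1}^2+4\kappa R_n^2\le\|c_n-p\|^2+e_n+2\alpha_n\langle h(d_n)-t_{n+1},t_{n+1}-p\rangle.\tag{3.5}$$

By (3.3), $\|t_{n+1}-t_n\|\le R_n+\epsilon_n$, and so $\|d_n-t_{n+1}\|\le R_n+\varpi R_{n-1}+o(1)$. Therefore

$$\|h(d_n)-h(p)\|\le ka_{n+1}+R_n+\varpi R_{n-1}+o(1).$$

The terms on the right of (3.5) thus satisfy

$$\begin{aligned}
\langle h(d_n)-t_{n+1},t_{n+1}-p\rangle&\le\langle h(p)-p,t_{n+1}-p\rangle-(1-k)a_{n+1}^2+\big(R_n+\varpi R_{n-1}+o(1)\big)a_{n+1},\\
\|c_n-p\|^2&\le a_n^2+2\epsilon_n\|c_n-p\|\le a_n^2+2\epsilon_n(a_{n+1}+R_n).
\end{aligned}$$

Insert these in (3.5). The inequality $2xy\le\kappa x^2+y^2/\kappa$ bounds the three products containing $R_n$ or $R_{n-1}$:

$$2\epsilon_nR_n+2\alpha_na_{n+1}R_n+2\varpi\alpha_na_{n+1}R_{n-1}\le2\kappa R_n^2+\kappa R_{n-1}^2+o(\alpha_n)(1+a_{n+1}^2).$$

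The remaining errors are $o(\alpha_n)a_{n+1}$, by (b). This proves (3.4). □

## 4 Convergence Analysis

**Theorem 4.1** *Assume (a)–(d) and (C1)–(C3). Then the sequence $\{t_n\}$ of Algorithm 3.1 is bounded. If moreover $\delta_n/r_n^2\to0$, in particular if $\inf r_n>0$, then $t_n$ converges strongly to $p=P_\Omega h(p)$.*

**Proof.** Fix $\varepsilon>0$ and let

$$J=\{n\ge2:\ V_{n+1}>V_n-\varepsilon\alpha_n\}.$$

This set is infinite, because $V_n\ge0$ and $\sum\alpha_n=\infty$. For large $n\in J$, (3.4) gives

$$\frac{\kappa R_n^2}{\alpha_n}+2(1-k)a_{n+1}^2\le\varepsilon+2\langle h(p)-p,t_{n+1}-p\rangle+o(1)(1+a_{n+1}^2).\tag{4.1}$$

The inner product is at most linear in $a_{n+1}$. Hence, along $J$, the sequence $a_{n+1}$ is bounded and $R_n=O(\sqrt{\delta_n})$. In particular $V_{n+1}=a_{n+1}^2+o(1)$ along $J$.

The energy decreases at every index outside $J$. So $V_m\le V_{n+1}$, where $n$ is the last element of $J$ below $m$. It follows that

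$$\limsup_{m\to\infty}V_m\le\limsup_{n\in J}a_{n+1}^2<\infty.\tag{4.2}$$

Thus $\{t_n\}$ and $\{R_n\}$ are bounded.

Now suppose $\delta_n/r_n^2\to0$. Since $\|z_n-c_n\|\le R_n$,

$$\|z_n-c_n\|/r_n\to0\quad\text{along }J.\tag{4.3}$$

As $\{r_n\}$ is bounded and $G$ is uniformly continuous, both $z_n-c_n$ and

$$f_n=(z_n-c_n)/r_n+Gc_n-Gz_n$$

tend to $0$ along $J$.

Let $t_{n+1}\rightharpoonup x$ along a subsequence of $J$. Along it, $u_n\rightharpoonup x$, $z_n\rightharpoonup x$ and $u_n-Mu_n\to0$. Remark 2.1 gives $x\in F(M)$. The definition of $z_n$ reads

$$\Phi(z_n,y)+\langle Gz_n+f_n,y-z_n\rangle\ge0,\qquad\forall y\in C,$$

so Lemma 2.1 gives $x\in\Omega$.

By weak compactness and (3.1), $\limsup_{n\in J}\langle h(p)-p,t_{n+1}-p\rangle\le0$. Then (4.1) and (4.2) yield

$$\limsup_{m\to\infty}\|t_m-p\|^2\le\limsup_{m\to\infty}V_m\le\frac{\varepsilon}{2(1-k)}.$$

Since $\varepsilon$ was arbitrary, $t_m\to p$. □

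**Corollary 4.1** *Assume (a)–(d) and (C1)–(C3), and let $G$ be Lipschitz on bounded sets. Then the sequence of Algorithm 3.1 converges strongly to $p$.*

**Proof.** Since $\{t_n\}$ and $\{R_n\}$ are bounded, all $c_n$ and $z_n$ lie in one ball. Let $\ell>0$ be a Lipschitz constant of $G$ there. Then $2g_n\le\ell s_n$, so $r_{n+1}\ge\min\{\chi/\ell,r_n\}$. Hence $\inf r_n>0$, and Theorem 4.1 applies. □

**Theorem 4.2** *Assume only (a)–(d) and (C1)–(C3). Then the sequence of Algorithm 3.2 converges strongly to $p$.*

**Proof.** By induction $r_n\ge b_n$, so $\delta_n/r_n^2\to0$. We still have $r_{n+1}\le r_n+\tau_n$, so $\{r_n\}$ is bounded and $\{e_n\}$ is nonnegative and summable.

At a discarded step, read $c_n$ for both $z_n$ and $u_n$ in Lemma 3.1, in Lemma 3.2 and in $s_n$ and $R_n$. Lemma 3.1 is then trivial at that step, and the proof of Lemma 3.2 is unchanged. The proof of Theorem 4.1 therefore applies, with $c_n$ for $u_n$ at discarded steps, once (4.3) is checked for the point $z_n$ actually computed in Step 2. At retained steps, (4.3) holds as before.

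At a discarded step, the quotient in (3.2) is below $b_n$. For the points actually computed, this gives $g_n>0$ and

$$2\chi\|c_n-z_n\|\|u_n-z_n\|\le\chi s_n<2b_n\|Gc_n-Gz_n\|\|u_n-z_n\|.$$

Hence

$$\chi\|c_n-z_n\|<b_n\|Gc_n-Gz_n\|\le Lb_n(1+\|c_n-z_n\|).$$

If infinitely many steps are discarded, then $c_n-z_n\to0$ along them, because $b_n\to0$. Uniform continuity now gives $\|c_n-z_n\|/r_n\le\|Gc_n-Gz_n\|/\chi\to0$ along those steps. □

**Remark 4.1** If $G$ is $\ell$-Lipschitz, no step is discarded once $b_n\le\chi/\ell$. From then on, Algorithm 3.2 performs the steps of Algorithm 3.1.

## 5 A counterexample

**Example 5.1** Take $H=C=K=\mathbb R$ and

$$T=\psi=0,\qquad Gx=\sqrt{\max\{x,0\}},\qquad M=I,\qquad A=D=0,\qquad h\equiv1,\qquad t_0=t_1=1.$$

Fix any $\chi,r_1,\theta,\varpi$ as in Step 0 and any $\{\tau_n\},\{\rho_n\}$ satisfying (d). Given $\{\delta_n\}\subset(0,1)$ satisfying (c), put $\beta_n=\lambda_n=(1-\delta_n)/2$ and $\epsilon_n=\xi_n=\delta_n^2$. All hypotheses of [4, Theorem 4.1] hold, with $\Omega=(-\infty,0]$ and $p=0$. We claim that, for Algorithm 3.1:

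1. $\liminf r_n=0$ for every such $\{\delta_n\}$;
2. $\limsup t_n\ge1/2$ for some such $\{\delta_n\}$.

The first claim refutes [4, Lemma 3.1]. The second refutes [4, Theorem 4.1], since $t_n$ then converges to no point of $\Omega$.

**Proof.** Here $c_n=t_n$ and $Q_n=\mathbb R$, so

$$z_n=t_n-r_nGt_n,\qquad u_n=t_n-r_nGz_n,\qquad t_{n+1}=\delta_n+(1-\delta_n)u_n.$$

Suppose $0<t_n\le1$. Then $z_n<t_n$ and $t_n-r_n\le z_n\le u_n\le t_n$. Also $u_n>0$, since either $z_n>0$ or $u_n=t_n$. By induction, $0<t_n\le1$ for all $n$, the stopping test of [4] is never met, and

$$1-t_{n+1}\le(1-\delta_n)(1-t_n)+r_n.\tag{5.1}$$

*Claim 1.* Suppose $\inf r_n>0$. Theorem 4.1 gives $t_n\to0$, so $t_n\le r_n^2$ for large $n$. For such $n$,

$$z_n\le0,\qquad u_n=t_n,\qquad g_n=r_nt_n>0,\qquad s_n=2r_n^2t_n.$$

Then (3.2) gives $r_{n+1}\le(\chi+\rho_n)r_n$. This forces $r_n\to0$, a contradiction.

*Claim 2.* The values $t_n$ and $r_n$ depend only on $\delta_1,\dots,\delta_{n-1}$, so we can define $\{\delta_n\}$ recursively, in stages $j=2,3,\dots$. In stage $j$, use $\delta_n=1/(n+1)$ until reaching an index $N$ with

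$$r_N+\sum_{m\ge N}\tau_m\le\frac1{4j}.$$

Such an index is reached, since otherwise we would obtain a sequence satisfying (c) and contradicting Claim 1. Complete the stage by taking $\delta_n=1/j$ for $N\le n<N+2j$.

For $n\ge N$ we have $r_n\le1/(4j)$, so (5.1) gives

$$1-t_{N+2j}\le\Big(1-\frac1j\Big)^{2j}+\frac14\le e^{-2}+\frac14<\frac12.$$

Each stage adds at least $2$ to $\sum\delta_n$, and $\delta_n\to0$. So (c) holds, while $t_n>1/2$ infinitely often. □

**Remark 5.1** The example shows that some additional hypothesis, or some change to the algorithm, is unavoidable. We do not claim that the condition $\delta_n/r_n^2\to0$ is necessary for convergence.
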